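# No-Regret Learning in Stackelberg Games with Piecewise Smooth Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader who learns an optimal incentive from realized costs alone, while several followers approximate a Nash equilibrium of a game that the leader does not know. Maddux, Maljkovic, Geroliminis and Kamgarpour bounded the leader's regret when its equilibrium cost lies in a reproducing kernel Hilbert space (RKHS). For the standard kernels this condition can fail even in ride-hailing markets, because the followers' constraints create corners in the cost. We assume only that, near one minimizer, the cost is assembled from finitely many unknown regular pieces, and we show that the corners leave the optimal regret exponent unchanged. If the leader has $p$ variables and the pieces have smoothness $\nu$, the regret is at most an absolute multiple of the followers' accumulated error bound, plus $\tilde{\mathcal O}(T^{1-\nu/p})$ for $\nu\le p$ and plus a constant for $\nu>p$. The assumption holds in every strongly monotone game with smooth data and polyhedral action sets. In such a game, a global $\epsilon$-Stackelberg equilibrium is learned in $\mathcal O(\epsilon^{-a})$ rounds for any fixed $a>0$. The constants depend on the game, and we show that they must.

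## I. Introduction

Prices, tolls and subsidies let an authority influence agents whom it cannot command. In electric ride-hailing, for instance, charging prices affect where competing companies send their vehicles. The companies keep their utilities private, so the authority can only announce prices, let the market settle, and evaluate the outcome.

Maddux et al. [1] model this as a repeated Stackelberg game. In each round the followers run $K$ iterations of a learning rule with mean squared error $\mathcal O(K^{-c})$. Let $f$ be the leader's cost at the exact Nash equilibrium. If $f$ lies in a known RKHS ball, their main theorem, which builds on [2], gives with probability $1-\delta$ the regret bound

$$
R^T=\mathcal O\Big(\big(1/\delta+\sqrt{\gamma^T}\big)TK^{-c/2}+\beta^T\sqrt{\gamma^TT}\Big). \tag{1}
$$

Here $\gamma^T$ is the maximum information gain and $\beta^T\asymp\sqrt{\gamma^T+\log(2/\delta)}$. Even for the smoothest kernels, this asks for about $\epsilon^{-2}$ rounds to guarantee an $\epsilon$-Stackelberg equilibrium.

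Other work on kernelized bandits sharpens both terms of (1). Maran and Szepesvári [3] remove the factor $\sqrt{\gamma^T}$ from the first term under localization conditions that cover Matérn kernels. For exact evaluations in dimension $p$, Iwazaki [4] proves bounded regret for the squared exponential kernel and for Matérn smoothness $\nu>p$, and regret $\tilde{\mathcal O}(T^{1-\nu/p})$ for $\nu\le p$. Liu [5] obtains bounded regret at $\nu=p$, and also treats evaluation errors with announced deterministic bounds.

These results model $f$ by a single regular function. However, an equilibrium typically fails to be differentiable in the price wherever a constraint becomes active. For such costs, the general global guarantee we know of is the Lipschitz rate $T^{1-1/p}$ [6], which improves under additional growth conditions at the minimizer [7]. Zeroth-order bilevel methods [8], [9] also treat $f$ as Lipschitz and, without convexity, aim at stationary points. Unknown smooth pieces are exploited in [10], using gradients and convexity-type conditions.

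We keep the feedback model of [1] and make three contributions.

- We replace the RKHS assumption by a local, piecewise one, and give an algorithm that needs to know neither the boundaries of the pieces nor which piece produced an observation. With one piece it recovers (1) for every continuous kernel.
- For any fixed number of pieces of smoothness $\nu$, we remove $\sqrt{\gamma^T}$ from the first term of (1). We reduce the second term to $\tilde{\mathcal O}(T^{1-\nu/p})$, and to a constant when $\nu>p$. The exponent is optimal already for one piece and exact followers.
- We derive our assumption from smoothness of the utilities and of the leader's objective, with no convexity of $f$, growth condition or strict complementarity. This covers the ride-hailing market of [1].

Our analysis follows the eluder-dimension view of optimism [11]. Its geometric step adapts a coreset argument of Edwards and Varadarajan [12] to ordered sequences.

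*Notation:* We write $[T]=\{1,\dots,T\}$ and $\|\cdot\|$ for the Euclidean or Hilbert norm. The base-two logarithm is $\log$ and the natural one is $\ln$. The symbol $\tilde{\mathcal O}$ hides polylogarithmic factors.

## II. Problem setup

The leader chooses $\pi$ in a compact set $\Pi\subset\mathbb R^p$. Follower $i\in[N]$ then chooses $x_i\in\mathcal X_i\subset\mathbb R^d$. With $x\in\mathcal X=\prod_i\mathcal X_i$, follower $i$ receives utility $U_i(x;\pi)$ and the leader pays $J(\pi,x)$.

### A. Lower-level game

A profile $x$ is an *$\epsilon$-Nash equilibrium* for $\pi$ if no follower can gain more than $\epsilon$ by deviating alone. The pseudogradient is $v(x;\pi)=(-\nabla_{x_i}U_i(x;\pi))_{i\in[N]}$.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex. Each $U_i$ is continuously differentiable in $x$ and concave in $x_i$. For some $\alpha>0$ and all $x,x',\pi$,
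$$\langle v(x;\pi)-v(x';\pi),x-x'\rangle\ge\alpha\|x-x'\|^2 .$$

The followers' game then has exactly one Nash equilibrium $x^*(\pi)$ [13]. It is characterized by $\langle v(x^*(\pi);\pi),x-x^*(\pi)\rangle\ge0$ for all $x\in\mathcal X$.

### B. Stackelberg game

The leader wants to minimize $f(\pi)=J(\pi,x^*(\pi))$. Let $f^*=\inf_\Pi f$.

**Definition 1.** A pair $(\pi,x)$ is an *$\epsilon$-Stackelberg equilibrium* if $x$ is an $\epsilon$-Nash equilibrium for $\pi$ and $J(\pi,x)\le f^*+\epsilon$.

*Remark 1.* The benchmark $f^*$ is the one used in the proof in [1]. The definition printed there compares with all $\epsilon$-Nash responses, a requirement that no leader can meet in general. To see this, take one follower with $\mathcal X=[-1,1]$, $U=-x^2/2$ and $J=x$. An exact follower always plays $0$. Yet for $0<\epsilon\le1/2$, the point $-\sqrt{2\epsilon}$ is an $\epsilon$-Nash equilibrium with cost below $-\epsilon$.

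## III. Motivating example: Ride-hailing markets

In the market of [1], the authority sets charging prices $\pi\in[0,\pi_{\max}]^d$ in $d$ districts. Company $i$ chooses an allocation $x_i\in[0,x_{i,\max}]^d$ of at most $M_i$ vehicles. The objectives are

$$
U_i=\sum_{l=1}^d\Big(\frac{W_l\,x_{i,l}}{\sum_jx_{j,l}+\Delta_l}-\pi_lx_{i,l}\Big),\qquad
J=\Big\|\frac{\sum_ix_i}{\sum_{i,l}x_{i,l}}-\xi^*\Big\|^2 ,
$$

where $W_l,\Delta_l>0$ and $\xi^*$ is a target distribution. We set $J=0$ at $x=0$. This game satisfies Assumption 1 [1], [14].

A corner appears already with one company. Take $W_l=16$, $\Delta_l=1$, $x_{1,\max}=3$, $M_1=3d$, $\pi_{\max}=4$, $d\ge2$ and $\xi_1^*\ne1/d$. Then
$$x^*_{1,l}(\pi)=\min\{3,\;4/\sqrt{\pi_l}-1\}.$$
On the region $\pi_2,\dots,\pi_d<1$, the cost equals a constant plus $\frac d{d-1}(\sigma-\xi_1^*)^2$, where $\sigma=x^*_{1,1}/(x^*_{1,1}+3d-3)$. At $\pi_1=1$, its left derivative in $\pi_1$ is zero and its right derivative is not.

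Hence $f$ is not in the RKHS of the squared exponential kernel. Since its gradient jumps across a hyperplane, $f$ is not in the Sobolev space $H^{3/2}$ either. The Matérn RKHS of smoothness $\nu$ is $H^{\nu+d/2}$ [15], so for $d\ge3$ no Matérn RKHS contains $f$. On each side of the corner, however, $f$ is smooth. This is the structure we use.

## IV. Learning a Stackelberg equilibrium

In round $t$ the leader announces $\pi^t$. The followers run their inner loop for $K$ iterations and play $x^t$, and the leader observes only $J(\pi^t,x^t)$. The regret is
$$R^T=\sum_{t=1}^T\big(J(\pi^t,x^t)-f^*\big).$$

**Assumption 2.** For all $\pi$ and $x$, $|J(\pi,x)|\le B$ and $|J(\pi,x)-f(\pi)|\le L\|x-x^*(\pi)\|$.

**Assumption 3.** With $\mathcal F^{t-1}$ the history before round $t$,
$$\mathbb E\big[\|x^t-x^*(\pi^t)\|^2\mid\mathcal F^{t-1}\big]\le CK^{-c}.$$

This is the inner-loop guarantee of [1], with the conditioning made explicit. The errors may be biased and dependent. As in [1], the algorithm takes an error level as input, namely a positive number
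$$\eta\ge L\sqrt C\,K^{-c/2}.$$

Let $\mathcal G$ be a known set of continuous functions $\Pi\to[-B,B]$ that is compact in the supremum norm.

**Assumption 4.** There are a minimizer $\pi^*$ of $f$, a radius $\rho\in(0,\infty]$ and functions $g_1^*,\dots,g_m^*\in\mathcal G$ such that $g_j^*(\pi^*)=f^*$ for every $j$, and
$$f(\pi)\in\{g_1^*(\pi),\dots,g_m^*(\pi)\}\qquad\text{for all }\pi\in\Pi\text{ with }\|\pi-\pi^*\|<\rho .$$

The regions on which the pieces apply are arbitrary, and no regularity is required outside the ball. For now the leader knows $m$ and $\rho$; Corollary 1 removes this requirement.

The setting of [1] with a continuous kernel is the case where $m=1$, $\rho=\infty$ and $\mathcal G$ is an RKHS ball. Indeed, that ball is closed and equicontinuous, hence compact. Assumption 2 follows from the Lipschitz assumption of [1] after enlarging $B$ by $L\operatorname{diam}\mathcal X$.

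We measure smoothness by local approximation; compare [3], [5].

**Definition 2.** The class $\mathcal G$ is *$\nu$-smooth* if there are $D$ and $H$ with the following property. For each cube $Q$ of side $h\le1$ there is a map $\phi_Q:Q\cap\Pi\to\mathbb R^D$ with $\|\phi_Q\|\le1$ such that every $g\in\mathcal G$ satisfies
$$|g-\langle\theta,\phi_Q\rangle|\le Hh^\nu\quad\text{on }Q\cap\Pi$$
for some $\theta$ with $\|\theta\|\le H$.

Taking for $\phi_Q$ the monomials rescaled to $Q$ gives three examples.

- For an integer $r\ge1$, let $\mathcal G_r(B)$ consist of the restrictions to $\Pi$ of functions on $\mathbb R^p$ whose derivatives of order at most $r-1$ are bounded by $B$ and $B$-Lipschitz. It is compact by the Arzelà–Ascoli theorem and $r$-smooth by Taylor's theorem.
- A ball in the Matérn-$\nu$ RKHS is $\nu$-smooth. Its elements extend to a bounded subset of $H^{\nu+p/2}(\mathbb R^p)$ [15]. On a cube of side $h\le 1$, each such function is uniformly within $\mathcal O(h^\nu)$ of a polynomial of degree less than $\nu+p/2$ ([16]; see [5, Lemma 4]). That polynomial is bounded on the cube, so its rescaled coefficients are bounded.
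- Balls for the squared exponential and linear kernels are $\nu$-smooth for every $\nu$, since for each $r$ they lie in some $\mathcal G_r(B')$.

### A. Algorithm and analysis

The algorithm uses the fact that all the pieces pass through $(\pi^*,f^*)$. The leader therefore looks for a point at which *all* of $m$ hypothetical pieces are low, while each nearby observation is explained by *at least one* of them. It repeats that action until the observed costs contradict the hypothesis.

Define
$$\tau(s)=2\eta\,(2T^2/\delta)^{1/s},\qquad \ell_0=\lceil\log(2T^2/\delta)\rceil .$$
Then $\tau(s)>2\eta$ for all $s$, and $\tau(s)\le4\eta$ for $s\ge\ell_0$.

> **Algorithm 1**
>
> **Input:** $T,\delta,\eta,\mathcal G,m,\rho$, and a minimum episode length $\ell\in\{1,\ell_0\}$.
>
> For episodes $n=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Choose $(z_n,g_{n,1},\dots,g_{n,m})$ to minimize $\max_jg_j(z)$ over $\Pi\times\mathcal G^m$, subject to
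> $$\min_j|g_j(z_b)-y_b|\le\tau_b\quad\text{for every }b<n\text{ with }\|z_b-z\|<\rho. \tag{2}$$
> Let $\lambda_n$ be the minimum value.
> 2. Announce $z_n$ repeatedly. After the $s$-th round of the episode, let $\hat y$ be a median of its $s$ observed costs.
> 3. As soon as $s\ge\ell$ and $\hat y-\lambda_n>5\tau(s)$, set $y_n=\hat y$ and $\tau_n=\tau(s)$. The episode is then *complete*.

The feasible set in Step 1 is compact, so the minimum is attained whenever that set is nonempty. Ties are broken by a fixed measurable rule. If the set is empty, the leader plays arbitrarily from then on. We will see that this has probability at most $\delta$.

To state a bound for a general kernel $k$, define on $\Pi\times[-B,B]$ the kernel
$$k_m\big((\pi,y),(\pi',y')\big)=\Big(\tfrac12k(\pi,\pi')+\tfrac{yy'}{2B^2}\Big)^m .$$
Let $\gamma_m^T$ be the maximum of $\frac12\ln\det(I+\mathbf K)$ over its $T\times T$ kernel matrices $\mathbf K$. Let $P_\rho$ be the least number of sets of diameter less than $\rho$ that partition $\Pi$.

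**Theorem 1.** *Let Assumptions 1–4 hold, let $T\ge2$ and $\delta\in(0,1)$, and put*
$$E^T=25\,\eta T+\eta\sqrt{2T/\delta}.$$
*Each statement below holds for Algorithm 1 with probability at least $1-\delta$. The constants $A$ and $q$ depend only on $\Pi,m,B,\nu,D,H$.*

1) *If $\mathcal G$ is $\nu$-smooth and $\ell=1$, then*
$$
R^T\le E^T+A(1+\rho^{-p})\cdot
\begin{cases}
\log\dfrac{2+\eta T}{\delta}, & \nu>p,\\[2mm]
T^{1-\nu/p}(\log T)^q\log\dfrac T\delta, & \nu\le p.
\end{cases}
$$

2) *Suppose in addition that every $U_i$ is $L$-Lipschitz in $x$. Let $\epsilon\in(0,B]$, $K\ge(48L\sqrt C/\epsilon)^{2/c}$, $\eta=\epsilon/48$ and*
$$T\ge A\big(\rho^{-p}+\epsilon^{-p/\nu}\big)\log^q(4B/\epsilon)\log(T/\delta).$$
*Then some episode lasts more than $\ell_0$ rounds. In every such episode $f(z_n)\le f^*+\epsilon/2$, and $(\pi^t,x^t)$ is an $\epsilon$-Stackelberg equilibrium in more than half of its first $\ell_0$ rounds.*

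3) *If $\mathcal G$ is the RKHS ball of radius $B$ of any continuous kernel $k\le1$, and $\ell=\ell_0$, then*
$$
R^T\le E^T+2B\ell_0+3BT\Big[\sqrt{3P_\rho\gamma_m^T}\Big(\sqrt{\ell_0/T}+2\eta/B\Big)\Big]^{1/m}.
$$
*If the right side is at most $\epsilon T/2$ and every $U_i$ is $L$-Lipschitz in $x$, then some $(\pi^t,x^t)$ is an $\epsilon$-Stackelberg equilibrium.*

To compare with (1), take $\eta=L\sqrt CK^{-c/2}$. For $\nu>p$ and fixed $\delta$, part 1) reads
$$R^T=\mathcal O\big(TK^{-c/2}+1\big).$$
The regret is thus bounded when $K\ge T^{2/c}$, whereas (1) is at least of order $\sqrt T$ for every $K$. The constant in $E^T$ depends neither on the kernel nor on the number of pieces. Part 2) needs $\tilde{\mathcal O}(\epsilon^{-p/\nu})$ rounds, and the leader recognizes success from the length of an episode.

Neither term of part 1) can be substantially improved. The inner loop may raise every realized cost by $\eta$, so a term $\eta T$ is necessary. For Matérn kernels with $\nu<p$, regret $\Omega(T^{1-\nu/p})$ is unavoidable even with one piece and exact evaluations [17]. In that special case, and at $\nu=p$, bounds without our logarithms are known [5].

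Part 3) shows that no continuous kernel is lost. For $m=1$ and $\rho=\infty$ we have $P_\rho=1$. Moreover, $\gamma_1^T=\mathcal O(\gamma^T+\log T)$ by subadditivity of $\mathbf K\mapsto\ln\det(I+\mathbf K)$. Since $\gamma^T=\Omega(\log T)$ for every nonzero kernel, the bound is then at most of the order of (1).

The proof uses three lemmas. The first bounds how often a new point can escape $m$ slabs that contain all earlier points. Edwards and Varadarajan [12] proved the corresponding coreset statement for unordered points on a grid, and we follow their double induction.

**Lemma 1.** *Let $V\ge1$. For $n\in[M]$ and $j\in[m]$, let $u_n,w_{n,j}\in\mathbb R^D$ satisfy $\|u_n\|\le1$, $\|w_{n,j}\|\le V$ and the following conditions:*

(i) *$|\langle w_{n,j},u_n\rangle|\ge2$ for all $n$ and $j$;*

(ii) *whenever $b<n$, there is a $j$ with $|\langle w_{n,j},u_b\rangle|\le1$.*

*Then $M\le\Lambda^{(D+1)+\dots+(D+1)^m}$, where $\Lambda=(4\cdot3^D)^D+2\lceil\log(4V)\rceil$.*

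*Proof.* Let $M_m$ be the supremum of the possible lengths $M$, and put $M_0=1$. It suffices to show $M_m\le(\Lambda M')^{D+1}$, where $M'=M_{m-1}$.

Write $w_n=w_{n,m}$, and say that $n$ *covers* $b$ if $|\langle w_n,u_b\rangle|\le1$. We use two facts.

(a) A set of indices in which no index covers an earlier one has at most $M'$ elements. Indeed, on this set (i) and (ii) hold with $j\le m-1$. For $m=1$ this forces at most one element.

(b) Every index set $I$ has a subset $S$ with $|S|\le M'$ such that each $n\in I\setminus S$ covers some $b\in S$. To construct $S$, scan $I$ in increasing order and add an index whenever it covers no current member. Then apply (a).

Say that $I$ has *level* $r\in\{0,\dots,D\}$ if there are orthonormal vectors $e_1,\dots,e_r$ and numbers $h_1,\dots,h_r>0$ such that
$$
|\langle u_n,e_i\rangle|\le2h_i,\qquad|\langle w_n,e_i\rangle|\le3^{i-1}/h_i\qquad(n\in I,\ i\le r). \tag{3}
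$$
We show by downward induction on $r$ that such a set has at most $(\Lambda M')^{D-r+1}$ elements. Since $[M]$ has level $0$, this proves the lemma.

Let $u_n^\perp$ be the component of $u_n$ orthogonal to $e_1,\dots,e_r$, and put
$$I_0=\{n\in I:\|u_n^\perp\|\le1/(4V)\}.$$
By (3), $I_0$ splits into at most $(4\cdot3^D)^D$ groups, within each of which $|\langle u_n-u_b,e_i\rangle|\le3^{-D}h_i$ for all $i\le r$. For $n$ and $b$ in one group,
$$|\langle w_n,u_n-u_b\rangle|\le\sum_{i\le r}3^{i-1-D}+\frac12<1 .$$
By (i), $n$ does not cover $b$. Thus (a) gives $|I_0|\le(4\cdot3^D)^DM'$. This settles the case $r=D$, where $I=I_0$.

For $r<D$, split $I\setminus I_0$ into at most $\lceil\log(4V)\rceil$ classes, within each of which $\|u_n^\perp\|$ varies by a factor of at most two. Apply (b) in each class, and group the remaining indices of the class by an element $b\in S$ that they cover.

For the group of $b$, set $h_{r+1}=\|u_b^\perp\|$ and $e_{r+1}=u_b^\perp/h_{r+1}$. Every $n$ in this group satisfies $|\langle u_n,e_{r+1}\rangle|\le\|u_n^\perp\|\le2h_{r+1}$. By (3), it also satisfies
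$$
h_{r+1}|\langle w_n,e_{r+1}\rangle|
=\Big|\langle w_n,u_b\rangle-\sum_{i\le r}\langle w_n,e_i\rangle\langle u_b,e_i\rangle\Big|
\le1+2\sum_{i\le r}3^{i-1}=3^r .
$$
The group therefore has level $r+1$. Consequently,
$$
|I|\le(4\cdot3^D)^DM'+\lceil\log(4V)\rceil M'\big(1+(\Lambda M')^{D-r}\big)\le(\Lambda M')^{D-r+1}.\qquad\blacksquare
$$

For a complete episode, define its *excess* $\kappa_n=y_n-\lambda_n$. It satisfies $5\tau_n<\kappa_n\le2B$. The next lemma counts large excesses and uses no regularity of $f$. From here on, $A$ and $q$ may increase from line to line.

**Lemma 2.** *Let $\mathcal G$ be $\nu$-smooth and $\varepsilon\in(0,2B]$. In every run, the number of complete episodes with $\kappa_n>\varepsilon$ is at most*
$$\mathsf N(\varepsilon)=A\big(\rho^{-p}+(B/\varepsilon)^{p/\nu}\big)\log^q(4B/\varepsilon).$$

*Proof.* First consider the episodes with $\varepsilon<\kappa_n\le2\varepsilon$. Cover $\Pi$ by cubes of side
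$$h=\min\Big\{1,\ \frac{\rho}{2\sqrt p},\ \Big(\frac{\varepsilon}{15H}\Big)^{1/\nu}\Big\}.$$
At most $A(\rho^{-p}+(B/\varepsilon)^{p/\nu})$ cubes are needed.

Fix a cube $Q$ and keep only the episodes with $z_n\in Q$. Let $\theta_{n,j}$ approximate $g_{n,j}$ as in Definition 2, so that the error on $Q\cap\Pi$ is at most $\varepsilon/15$. In $\mathbb R^{D+1}$, define
$$
u_n=\frac1{\sqrt2}\big(\phi_Q(z_n),\,y_n/B\big),\qquad
w_{n,j}=\frac{15\sqrt2}{7\varepsilon}\big(-\theta_{n,j},\,B\big).
$$
Then $\|u_n\|\le1$, $\|w_{n,j}\|\le4(H+B)/\varepsilon$, and
$$\Big|\langle w_{n,j},u_b\rangle-\frac{15}{7\varepsilon}\big(y_b-g_{n,j}(z_b)\big)\Big|\le\frac17 .$$

For every $j$ we have $y_n-g_{n,j}(z_n)\ge\kappa_n>\varepsilon$, so $\langle w_{n,j},u_n\rangle\ge2$.

For $b<n$ we have $\|z_b-z_n\|<\rho$. Hence (2) gives a $j$ with $|y_b-g_{n,j}(z_b)|\le\tau_b<2\varepsilon/5$. For this $j$, $|\langle w_{n,j},u_b\rangle|\le\frac67+\frac17=1$.

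By Lemma 1, each cube contains at most $A\log^q(4B/\varepsilon)$ of these episodes. Now sum over the cubes and over the at most $\log(4B/\varepsilon)$ dyadic ranges that cover $(\varepsilon,2B]$. $\blacksquare$

The third lemma controls the followers' errors $\chi^t=L\|x^t-x^*(\pi^t)\|$ by the usual median argument.

**Lemma 3.** *With probability at least $1-\delta$, both of the following hold:*

(i) *for every $s$, in every window of $s$ consecutive rounds, fewer than $s/2$ rounds have $\chi^t>\tau(s)$;*

(ii) *$\sum_{t\le T}\chi^t\le\eta T+\eta\sqrt{2T/\delta}$.*

*Proof.* Assumption 3 gives $\mathbb E[(\chi^t)^2\mid\mathcal F^{t-1}]\le\eta^2$. Fix a set of $\lceil s/2\rceil$ rounds. By repeated conditioning and Markov's inequality, all of them have $\chi^t>\tau(s)$ with probability at most
$$(\eta/\tau(s))^{2\lceil s/2\rceil}\le(\eta/\tau(s))^s=2^{-s}\delta/(2T^2).$$
A window of length $s$ contains at most $2^s$ such sets, and there are at most $T^2$ windows in all. So (i) fails with probability at most $\delta/2$.

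The conditional means of the $\chi^t$ are at most $\eta$. The martingale $\sum_t(\chi^t-\mathbb E[\chi^t\mid\mathcal F^{t-1}])$ has variance at most $T\eta^2$. By Chebyshev's inequality, (ii) fails with probability at most $\delta/2$. $\blacksquare$

*Proof of Theorem 1.* We work on the event of Lemma 3. After $s$ rounds of episode $n$, more than half of its observed costs are within $\tau(s)$ of $f(z_n)$. Hence $|\hat y-f(z_n)|\le\tau(s)$, and in particular $|y_b-f(z_b)|\le\tau_b$ for every complete episode $b$.

By Assumption 4, $(\pi^*,g_1^*,\dots,g_m^*)$ therefore always satisfies (2). Thus Step 1 is feasible and $\lambda_n\le f^*$.

Let $s_n$ be the length of episode $n$ and put $a_n=f(z_n)-\lambda_n$, so that $f(z_n)-f^*\le a_n\le2B$. The stopping rule gives
$$a_n\le6\tau(s)\qquad\text{whenever }\ell\le s<s_n, \tag{4}$$
and, for complete episodes,
$$a_n\le\kappa_n+\tau_n\le\tfrac65\kappa_n. \tag{5}$$
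Only the last episode can be incomplete.

Call an episode *costly* if $a_n>24\eta$. By (4) with $s=\ell_0$, a costly episode has $s_n\le\ell_0$. The other episodes contribute at most $24\eta T$ to $\sum_ns_na_n$. Together with Lemma 3(ii), this yields
$$
R^T\le\sum_{t=1}^T\big(f(\pi^t)-f^*+\chi^t\big)\le E^T+S,\qquad S=\sum_{n\text{ costly}}s_na_n. \tag{6}
$$

*Part 1).* Put $\varepsilon_i=2^{-i}B$ for $i\ge0$. By (5) and Lemma 2, the number of episodes with $a_n\in(\varepsilon_i,2\varepsilon_i]$ is at most
$$1+\mathsf N(\varepsilon_i/2)\le A\big(\rho^{-p}+2^{ip/\nu}\big)(i+1)^q. \tag{7}$$

Suppose first that $\nu>p$. For a costly episode with $s_n\ge2$, (4) with $s=s_n-1$ gives
$$s_n-1\le\frac{\log(2/\delta)+2\log T}{\log(a_n/(12\eta))},$$
and the denominator is at least one. Substituting $\log T=\log\frac{a_n}{12\eta}+\log\frac{12\eta T}{a_n}$, we find that every costly episode with $a_n>\varepsilon_i$ has
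$$s_n\le3+\log\frac2\delta+2\log\Big(1+\frac{12\eta T}{a_n}\Big)\le A(i+1)\log\frac{2+\eta T}\delta .$$
Combining this with (7),
$$S\le A\log\frac{2+\eta T}{\delta}\,\sum_{i\ge0}2^{-i}\big(\rho^{-p}+2^{ip/\nu}\big)(i+1)^{q+1}.$$
The series converges because $\nu>p$, and its sum is at most $A(1+\rho^{-p})$.

Now suppose that $\nu\le p$, and let $i_0=\lceil(\nu/p)\log T\rceil$. Episodes with $a_n\le\varepsilon_{i_0}$ contribute at most $T\varepsilon_{i_0}\le BT^{1-\nu/p}$ to $S$. By (7) and $s_n\le\ell_0$, the other costly episodes contribute at most
$$
A\ell_0\sum_{i<i_0}2^{-i}\big(\rho^{-p}+2^{ip/\nu}\big)(i+1)^q
\le A\ell_0\big(\rho^{-p}+T^{1-\nu/p}(\log T)^{q+1}\big).
$$
Since $\ell_0\le4\log(T/\delta)$, part 1) follows from (6).

*Part 2).* If every $U_i$ is $L$-Lipschitz, then for every deviation $x_i$,
$$
U_i(x_i,x^t_{-i};\pi^t)-U_i(x^t;\pi^t)
\le U_i(x_i,x^*_{-i}(\pi^t);\pi^t)-U_i(x^*(\pi^t);\pi^t)+2\chi^t\le2\chi^t. \tag{8}
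$$
Every complete episode has $\kappa_n>5\tau_n>10\eta$, so there are at most $1+\mathsf N(10\eta)$ episodes. For $A$ large enough, the condition on $T$ implies $T>(1+\mathsf N(10\eta))\ell_0$. Hence some episode has $s_n>\ell_0$.

In any such episode, (4) gives $f(z_n)-f^*\le24\eta=\epsilon/2$. By Lemma 3(i), more than half of its first $\ell_0$ rounds have $\chi^t\le4\eta=\epsilon/12$. In these rounds $J(\pi^t,x^t)\le f^*+\epsilon$, and $x^t$ is an $\epsilon$-Nash equilibrium by (8).

*Part 3).* We multiply the $m$ residuals, a device known from generalized principal component analysis [18]. Let $\bar n\le T/\ell_0$ be the number of complete episodes. In the $m$-th tensor power of $\mathcal H_k\oplus\mathbb R$, define
$$
\Psi_n=\Big(\frac{(k(z_n,\cdot),\,y_n/B)}{\sqrt2}\Big)^{\otimes m},\qquad
w_n=\bigotimes_{j=1}^m\frac{(-g_{n,j},\,B)}{\sqrt2\,B}.
$$
These vectors have norm at most one, and the Gram matrix of the $\Psi_n$ is a kernel matrix of $k_m$. Moreover,
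$$\langle w_n,\Psi_b\rangle=\prod_{j=1}^m\frac{y_b-g_{n,j}(z_b)}{2B}.$$
In particular, $\langle w_n,\Psi_n\rangle\ge(\kappa_n/(2B))^m$.

Partition $\Pi$ into $P_\rho$ sets of diameter less than $\rho$. Write $b\prec n$ if $b<n$ and $z_b,z_n$ lie in the same set. For $b\prec n$, each factor above has absolute value at most one. By (2) and $\tau_b\le4\eta$, one of them has absolute value at most $2\eta/B$.

Put $\Sigma_n=I+\sum_{b\prec n}\Psi_b\Psi_b^\top$ and $\sigma_n^2=\langle\Psi_n,\Sigma_n^{-1}\Psi_n\rangle\le1$. The Cauchy–Schwarz inequality gives
$$\Big(\frac{\kappa_n}{2B}\Big)^m\le\sigma_n\sqrt{\langle w_n,\Sigma_nw_n\rangle}\le\sigma_n\big(1+2\eta\sqrt{\bar n}/B\big).$$
Within each set of the partition, the rank-one determinant identity gives $\sum_n\ln(1+\sigma_n^2)\le2\gamma_m^T$, as in [19]. Since $\sigma_n^2\le\ln(1+\sigma_n^2)/\ln2$, the sum of all the $\sigma_n^2$ is at most $3P_\rho\gamma_m^T$. By the inequalities of Hölder and Cauchy–Schwarz,
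$$
\sum_{n\le\bar n}\kappa_n\le2B\,\bar n^{1-1/m}\Big[\big(1+2\eta\sqrt{\bar n}/B\big)\sqrt{3P_\rho\gamma_m^T\,\bar n}\Big]^{1/m}.
$$
The right side increases with $\bar n$, so we may replace $\bar n$ by $T/\ell_0$. By (5), $S\le2B\ell_0+\frac65\ell_0\sum_{n\le\bar n}\kappa_n$, and (6) gives the stated bound.

If that bound is at most $\epsilon T/2$, then by (6) some round has $f(\pi^t)-f^*+\chi^t\le\epsilon/2$. By (8), this round is an $\epsilon$-Stackelberg equilibrium. $\blacksquare$

## V. Coordination of ride-hailing companies and other smooth games

We now derive Assumption 4 from the data of the game. The piecewise smoothness of $x^*$ is classical; see [20]. We include the argument because we need every piece to pass through the minimizer.

**Proposition 1.** *Let Assumption 1 hold and let $r\ge1$ be an integer. Suppose that $v$ is $C^r$ near $\mathcal X\times\Pi$ and that $J$ is $C^r$ near the graph of $x^*$. Suppose also that $\mathcal X$ is described by finitely many convex $C^{r+1}$ inequalities $\psi_l(x)\le0$, and that one of the following holds:*

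(a) *all the $\psi_l$ are affine;*

(b) *for some minimizer $\pi^*$ of $f$, the constraints active at $x^*(\pi^*)$ have linearly independent gradients.*

*Then Assumption 4 holds with $\mathcal G=\mathcal G_r(B)$ for some $m$, $B$ and $\rho$.*

*Proof.* Adding the variational inequalities for $\pi$ and $\pi'$ gives
$$\alpha\|x^*(\pi)-x^*(\pi')\|\le\|v(x^*(\pi');\pi)-v(x^*(\pi');\pi')\|.$$
So $x^*$ and $f$ are continuous. Fix a minimizer $\pi^*$, taking the given one in case (b), and put $\bar x=x^*(\pi^*)$.

In case (b), $\mathcal X$ has nonempty interior. In case (a), we arrange this by working in the affine hull of $\mathcal X$ and projecting $v$ onto its directions. Strong monotonicity then gives $\langle u,\nabla_xv(\bar x;\pi^*)u\rangle\ge\alpha\|u\|^2$ for all $u$.

For $\pi$ near $\pi^*$, every constraint active at $x^*(\pi)$ is active at $\bar x$, and the Karush–Kuhn–Tucker conditions hold. By Carathéodory's theorem, the multiplier $\mu(\pi)\ge0$ can be supported on a set $I=I(\pi)$ of active constraints with independent gradients. In both cases, these gradients are also independent at $\bar x$. Thus $(x^*(\pi),\mu(\pi))$ solves
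$$v(x;\pi)+\sum_{l\in I}\mu_l\nabla\psi_l(x)=0,\qquad\psi_l(x)=0\quad(l\in I). \tag{9}$$

Let $\Pi_I=\{\pi:I(\pi)=I\}$, and keep only those $I$ for which $\pi^*$ lies in the closure of $\Pi_I$. As there are finitely many $I$, the sets kept cover a neighborhood of $\pi^*$ in $\Pi$.

Fix such an $I$. By independence of the gradients, (9) determines $\mu(\pi)$ as a continuous function of $(x^*(\pi),\pi)$. So $\mu(\pi)\to\bar\mu\ge0$ as $\pi\to\pi^*$ in $\Pi_I$, and $(\bar x,\bar\mu)$ solves (9) at $\pi^*$. The Jacobian of (9) in $(x,\mu)$ at this point is
$$\begin{pmatrix}Z&G\\G^\top&0\end{pmatrix},\qquad Z=\nabla_xv+\sum_{l\in I}\bar\mu_l\nabla^2\psi_l,\qquad G=(\nabla\psi_l)_{l\in I}.$$
If $(u,u')$ is in its kernel, then $\langle u,Zu\rangle=0$. Hence $u=0$, and then $u'=0$, so the Jacobian is invertible.

The implicit function theorem gives a $C^r$ map $x_I$, defined near $\pi^*$ in $\mathbb R^p$, with $x_I(\pi^*)=\bar x$. By local uniqueness, $x_I=x^*$ on $\Pi_I$ near $\pi^*$. The function $J(\pi,x_I(\pi))$ is $C^r$ and equals $f^*$ at $\pi^*$. Multiplying these finitely many functions by a smooth cutoff that equals one near $\pi^*$ gives the required pieces. $\blacksquare$

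The leader need not know the resulting parameters.

**Corollary 1.** *For a game as in Proposition 1 that satisfies Assumptions 2 and 3, parts 1) and 2) of Theorem 1 apply with $\nu=r$. Moreover, let $r>p$ and let $\omega(T)\to\infty$ arbitrarily slowly. One can choose $m,B,\rho$ from $T,\omega,r,\Pi$ alone so that, for every such game and all $T$ beyond a threshold depending on the game,*
$$R^T\le E^T+\omega(T)\log\frac{2+\eta T}{\delta}$$
*with probability at least $1-\delta$.*

*Proof.* The first claim is immediate. For the second, let $A_i$ be the value of $A(1+\rho^{-p})$ for $\mathcal G=\mathcal G_r(i)$ and $m=B=1/\rho=i$. Use the largest $i\le T$ with $A_i\le\omega(T)$, or $i=1$ if there is none. This index tends to infinity with $T$. Assumptions 2 and 4 remain true when $m$, $B$ and $1/\rho$ increase, since pieces may be repeated. So Theorem 1 applies for all large $T$. $\blacksquare$

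Return to the market of Section III, with any numbers of companies and districts and with positive capacities. Suppose that $\pi_{\max}<W_l/\Delta_l$ for some $l$. Then $x=0$ is never an equilibrium, so by continuity the total equilibrium allocation is bounded away from zero.

It follows that $J$ is smooth near the compact graph of $x^*$. Since $J$ is also bounded, Assumption 2 holds. The utilities are smooth and the action sets are polytopes, so Proposition 1 applies for every $r$. For fixed $\delta$, the authority therefore has regret $\mathcal O(TK^{-c/2}+1)$. For any fixed $a>0$, taking $r>p/a$ yields an $\epsilon$-Stackelberg equilibrium after $\mathcal O(\epsilon^{-a})$ rounds of $\mathcal O(\epsilon^{-2/c})$ follower iterations each.

Finally, we show that bounds on the derivatives of the data cannot replace the radius $\rho$.

**Proposition 2.** *Let $\Pi=[0,1]^p$. For every $T$ and every algorithm, there is a $\frac12$-strongly monotone game with exact followers in which*
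$$R^T\ge\frac{T^{1-1/p}}{16p}$$
*with probability at least $1/2$. The game has $2p+1$ followers with action sets $[0,1]$, quadratic utilities whose coefficients are bounded independently of $T$, and a linear cost $J$. It satisfies Assumption 4 with $2^p$ affine pieces and $\rho\asymp T^{-1/p}$.*

*Proof.* Put $n=\lceil(2T)^{1/p}\rceil\le4T^{1/p}$ and $h=1/(4pn)$. Divide $\Pi$ into $n^p$ equal cubes, and let $z$ be the center of one of them. Index the followers by $0,\pm1,\dots,\pm p$, and set
$$
U_{\pm l}=-\tfrac12\big(x_{\pm l}\mp(\pi_l-z_l)\big)^2,\qquad
U_0=-\tfrac12\Big(x_0-h+\tfrac1{2p}\sum_{i\ne0}x_i\Big)^2,\qquad J=-x_0 .
$$
The quadratic form of $\nabla_xv$ is $\|u\|^2+\frac{u_0}{2p}\sum_{i\ne0}u_i\ge\frac12\|u\|^2$. At equilibrium $x_l+x_{-l}=|\pi_l-z_l|$, so
$$f(\pi)=-\max\Big\{0,\ h-\frac{\|\pi-z\|_1}{2p}\Big\}.$$
Within distance $\rho=1/(2n\sqrt p)$ of $z$, this function consists of $2^p$ affine pieces through $(z,-h)$. It vanishes outside the interior of the cube of $z$.

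Run the algorithm with all observations equal to zero. It visits the interiors of at most $T\le n^p/2$ cubes. Hence the interior of some cube is missed with probability at least $1/2$. In the game associated with that cube, on this event, the run is the same and $R^T=Th\ge T^{1-1/p}/(16p)$. $\blacksquare$

Uniformly over smooth games, then, the Lipschitz rate cannot be beaten. For $\nu>p$, the factor $\rho^{-p}$ in Theorem 1 cannot in general be replaced by $o(\rho^{1-p})$.

## VI. Conclusion

We showed that a leader who observes only realized costs can optimize a piecewise smooth equilibrium cost with the same regret exponent as a smooth one. The result weakens the regularity assumption of [1], improves both terms of its regret bound for the standard kernels, and applies to constrained markets whose costs those kernels cannot represent.

Our guarantees concern the number of interactions, not computation: Step 1 of Algorithm 1 is a nonconvex problem that includes assigning observations to pieces. The constants are also large, and the exponent $q$ obtained from Lemma 1 grows exponentially in $m$. An efficient implementation, and the gap between $\rho^{1-p}$ and $\rho^{-p}$, are left for future work.
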